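\documentclass[journal]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts,amssymb}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}
\newcommand{\X}{\mathbf X}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\HCI}{R_{\mathrm{HCI}}}

\begin{document}
\title{Five Axioms Determine the Common Information of Three Scalar Gaussian Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many quantities have been proposed for the information common to $n$ random variables. We ask when its value is forced by five axioms: normalization, data processing, no locking, a bound on the effect of disclosing a variable, and extensivity. For $n=2$ the axioms characterize mutual information, and for every $n$ they have a smallest and a largest solution. We prove that these two coincide for three jointly Gaussian vectors of which at least one is scalar. For three scalars with nonsingular covariance, the value is an explicit function of the partial correlations. We also obtain a unique closed-form value for any number of exchangeable Gaussian vectors with nonsingular covariance. The axioms fix the value for all Gaussian sources of given dimensions if and only if $n=2$, or $n=3$ and one dimension equals one. Finally, we show that {\O}stergaard's higher-order common information can increase when a variable is added.
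\end{abstract}

\section{Introduction}

\IEEEPARstart{H}{ow} much information is present in every one of the random variables $X_1,\dotsc,X_n$? For two variables the accepted answer is $I(X_1;X_2)$. For more variables, the number
\begin{equation}\label{eq:pairwise}
\min_{i\neq j}I(X_i;X_j)
\end{equation}
can be too large, because different pairs may share different things. The G\'acs--K\"orner common information $C_{\mathrm{GK}}$ \cite{gacs}, the largest entropy of a variable computable from each $X_i$, avoids this defect, but arbitrarily weak noise reduces it to zero. Wyner's common information \cite{wyner} can grow when a variable is added \cite{liu2010}. A recent survey is \cite{karakasis}.

{\O}stergaard \cite{ostergaard} proposed a higher-order common information (HCI), built from a sequence of information bottlenecks. It lies between $C_{\mathrm{GK}}$ and \eqref{eq:pairwise}, equals mutual information for $n=2$, and returns the entropy of the shared components when the sources are lists of independent components. It has closed forms for scalar Gaussian and certain binary sources. Its monotonicity in $n$ was proved under an additional hypothesis and otherwise left open. A more basic question also remains: does the value assigned to a noisy source belong to the source, or to the chosen construction?

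Partial information decomposition \cite{williams} poses a related question for information about a distinguished target. Barrett \cite{barrett} showed that, for two Gaussian sources and a scalar target, a broad class of redundancy measures reduces to the smaller source--target mutual information. Kolchinsky \cite{kolchinsky} computes the Blackwell redundancy for vector Gaussian targets. These quantities depend only on the source--target marginals, so they do not measure what all the variables have in common.

In this paper, we consider all measures that obey five axioms. We identify the smallest one, $R_-$, and the largest one, $R_+$. The first is the rate of common randomness that a helper can create, net of the help given. The second is the least cost of disclosing the source when each message is charged only for what it tells about one variable. Our main result is that $R_-=R_+$ for three jointly Gaussian vectors, one of which is scalar. For three scalars with nonsingular covariance, every measure obeying the axioms equals:
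\begin{equation}\label{eq:main}
R(X_1,X_2,X_3)=\frac12\log\!\left(1+\frac{(\sigma-1)_+^2}{\Delta}\right),
\end{equation}
where
\begin{align}
\sigma&=\pi_{12}+\pi_{13}+\pi_{23},\label{eq:sigma}\\
\Delta&=1-\pi_{12}^2-\pi_{13}^2-\pi_{23}^2-2\pi_{12}\pi_{13}\pi_{23}.\label{eq:Delta}
\end{align}
Here $\pi_{ij}$ is the partial correlation of $X_i$ and $X_j$ given the third variable, and the signs of the variables are chosen to maximize $\sigma$. For $n\geq3$ equicorrelated Gaussian scalars with $-1/(n-1)<\rho<1$, the forced value is:
\begin{equation}\label{eq:phi}
\varphi_n(\rho)\triangleq\frac12\log\frac{(n-1)^{n-2}}{(1-\rho)\bigl(1+(n-1)\rho\bigr)^{n-1}}
\end{equation}
if $\rho>(n-2)/(n-1)$, and $\varphi_n(\rho)\triangleq0$ otherwise. We determine all dimensions in which uniqueness holds for every Gaussian covariance. We also answer the monotonicity question of \cite{ostergaard} in the negative.

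Several ingredients come from earlier work. The idea of placing every admissible measure between two operational ones is taken from entanglement theory \cite{horodecki}. Locking and additivity were studied for information decompositions in \cite{rauh}. The quantity $R_-$ is a supporting hyperplane of the Gray--Wyner region \cite{gray}, and its helper model is that of assisted common information \cite{prabhakaran,banerjee}. Additivity of functionals of this form is known \cite{beigi}, as is their connection to Brascamp--Lieb inequalities and Gaussian optimality \cite{lccv}. Our thresholds correspond to known tests for a common cause \cite{steudel,kela,renou}. To our knowledge, the measure $R_+$, the equality $R_-=R_+$, the formulas \eqref{eq:main} and \eqref{eq:phi}, and the classification by dimension are new.

\subsection{Notation}
A source is a tuple $\X=(X_1,\dotsc,X_n)$ with $n\geq2$. A variable or source is finite if its alphabet is finite. We write $\X^N=(X_1^N,\dotsc,X_n^N)$ for $N$ independent copies. For a sequence of messages, $K^t=(K_1,\dotsc,K_t)$. Logarithms are to base two, $(a)_+=\max\{a,0\}$, and $A-B-C$ denotes a Markov chain. When $n=3$, the letters $i,j,k$ appearing together denote distinct indices. For a function $R$ of the source distribution and a finite $K$, we set:
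\begin{equation}
R(\X|K)\triangleq\sum_k\mathbb P(K=k)\,R(P_{\X|K=k}).
\end{equation}

\subsection{Paper organization}
Section~\ref{sec:measures} gives the axioms and their extreme solutions. Section~\ref{sec:gaussian} states the Gaussian results, and Section~\ref{sec:hci} gives the counterexample for the HCI. The longer proofs are collected in the appendix.

\section{Measures of Common Information}\label{sec:measures}

\subsection{Definition of a Measure}

\begin{definition}[Common-information measure]\label{def:measure}
Fix $n\geq2$. A real function $R$ of the distribution of a finite source is a \emph{common-information measure} if the following hold for all finite $\X,W,M,K$, arbitrarily coupled, all functions $f_1,\dotsc,f_n$, all $i$, and all $N\geq1$:
\begin{align*}
\text{(NO)}\quad&R(W,\dotsc,W)=H(W),\\
\text{(DP)}\quad&R(f_1(X_1),\dotsc,f_n(X_n))\leq R(\X),\\
\text{(NL)}\quad&R(X_1,\dotsc,(X_i,M),\dotsc,X_n)\leq R(\X)+H(M),\\
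\text{(DI)}\quad&R(\X)\leq R(\X|K)+I(K;X_i),\\
\text{(EX)}\quad&R(\X^N)=N R(\X).
\end{align*}
We call these normalization, data processing, no locking, disclosure, and extensivity. For sources with values in Euclidean spaces, $R$ is extended in the same way as mutual information:
\begin{equation}\label{eq:extension}
R(\X)\triangleq\sup R(q_1(X_1),\dotsc,q_n(X_n)),
\end{equation}
where the $q_i$ range over measurable maps with finite range.
\end{definition}

By (DP), relabeling an alphabet does not change $R$, and \eqref{eq:extension} is consistent on finite sources. Axiom (NL) says that one bit given to one observer creates at most one bit of common information. Axiom (DI) expresses that the common information is part of each $X_i$: making $K$ public cannot remove more of it than $K$ tells about $X_i$.

\begin{remark}
For $n\geq3$, each of the two classical baselines fails exactly one axiom. The minimum \eqref{eq:pairwise} fails (DI), and $C_{\mathrm{GK}}$ fails (NL). Note that $C_{\mathrm{GK}}$ does satisfy (DI), since $H(W)\leq H(W|K)+I(K;X_i)$ for every common function $W$.
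\end{remark}

\subsection{Upper Bound}
A \emph{schedule} for a finite source $\X$ consists of finite variables $K_1,\dotsc,K_T$ that together determine $\X$, and indices $i_1,\dotsc,i_T$. We say that $K_t$ is \emph{charged} to $i_t$. The cost of the schedule is:
\begin{equation}\label{eq:cost}
\sum_{t=1}^T I(K_t;X_{i_t}|K^{t-1}).
\end{equation}
Let $\Gamma(\X)$ be the infimum of the costs, so that $0\leq\Gamma(\X)\leq H(X_1)$. Schedules for independent sources can be run one after the other. Hence $\Gamma$ is subadditive, and the following limit exists:
\begin{equation}
R_+(\X)\triangleq\lim_{N\to\infty}\frac1N\Gamma(\X^N).
\end{equation}

\subsection{Lower Bound}
For a variable $U$ with $I(U;\X)<\infty$, define:
\begin{align}
F(U;\X)&\triangleq\sum_{j=1}^nI(U;X_j)-(n-1)I(U;\X)\label{eq:F1}\\
&=I(U;\X)-\sum_{j=1}^nI(U;\X|X_j)\label{eq:F2}\\
&=I(U;X_i)-\sum_{j\neq i}I(U;\X|X_j),\label{eq:F3}
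\end{align}
where $i$ is arbitrary. For a finite source, let:
\begin{equation}
R_-(\X)\triangleq\sup_{U\text{ finite}}F(U;\X).
\end{equation}

\begin{theorem}[Extreme measures]\label{thm:extreme}
For every $n\geq2$, both $R_-$ and $R_+$ are common-information measures, and every common-information measure $R$ satisfies:
\begin{equation}
R_-(\X)\leq R(\X)\leq R_+(\X).
\end{equation}
Moreover, $R_-$ is additive over independent finite sources.
\end{theorem}
\begin{IEEEproof}
The proof is given in Appendix~\ref{app:extreme}.
\end{IEEEproof}

\subsection{Properties of the Measures}
From now on, $R$ denotes an arbitrary common-information measure. The first two parts of the next lemma are counterparts of properties proved for the HCI in \cite{ostergaard}.

\begin{lemma}\label{lem:basic}
The following hold for finite sources.
\begin{enumerate}
\item[(a)] $C_{\mathrm{GK}}(\X)\leq R(\X)\leq\min_{i\neq j}I(X_i;X_j)$. If $n=2$, then $R(\X)=I(X_1;X_2)$.
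\item[(b)] If $X_i=(Z_j)_{j\in A_i}$ with independent $Z_j$, then $R(\X)=\sum_{j\in\bigcap_iA_i}H(Z_j)$.
\item[(c)] Passing the $X_i$ through independent channels does not increase $R$.
\item[(d)] On fixed alphabets, $R$ is continuous.
\item[(e)] Neither $R_-$ nor $R_+$ increases when a variable is added to the source. Repeating a variable does not change $R_+$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(a) A common function $U$ has $F(U;\X)=H(U)$. The schedule that charges $X_j$ to $i$ and then $\X$ to $j$ costs $I(X_i;X_j)$. For $n=2$, we have $F(X_1;\X)=I(X_1;X_2)$.

(b) Disclose the $Z_j$ one at a time, charging each to a variable that does not contain it whenever possible. The cost matches the lower bound in (a).

(c) A channel output is a function of its input, say $X_1$, and of a finite $E$ independent of $\X$. Disclosing $E$ in (DI) with $i=2$ gives $R((X_1,E),X_2,\dotsc,X_n)\leq R(\X)$. Now apply (DP).

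(d) Couple $\X$ and $\mathbf Y$ so that they differ with probability $\delta\leq1/2$. Let $M_i=Y_i$ if $Y_i\neq X_i$, and let $M_i$ be blank otherwise. By (DP) and (NL):
\begin{equation}
R(\mathbf Y)\leq R(\X)+\sum_i\bigl(h_2(\delta)+\delta\log|\mathcal X_i|\bigr),
\end{equation}
where $h_2$ is the binary entropy and $\mathcal X_i$ is the $i$th alphabet. The roles of $\X$ and $\mathbf Y$ can be exchanged.

(e) For $R_-$, use \eqref{eq:F3} with $i=1$. For $R_+$, append the new variable to a schedule and charge it to index $1$, at no cost. A repeated variable does not change the set of attainable costs.
\end{IEEEproof}

We now pass to Euclidean variables. Let $[A]_m$ be obtained by clipping each coordinate of $A$ to $[-m,m]$ and rounding it down to a multiple of $2^{-m}$. These quantizers are nested and generate the Borel sets. Consequently, $I([A]_m;[B]_m)\to I(A;B)$, and $H(Y|[A]_m)\to H(Y|A)$ for finite $Y$ \cite{graybook}.

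\begin{lemma}[Euclidean sources]\label{lem:euclid}
Let all variables take values in Euclidean spaces.
\begin{enumerate}
\item[(a)] $R(\X)=\lim_mR([\X]_m)$.
\item[(b)] $R(\X)\geq F(U;\X)$ whenever $I(U;\X)<\infty$.
\item[(c)] $R(\X)$ is at most \eqref{eq:cost} whenever $K^T$ determines $\X$.
\item[(d)] Let each $X_i$ be a standard Gaussian vector, and set $X_i^\delta=\sqrt{1-\delta}\,X_i+\sqrt\delta\,N_i$, where the $N_i$ are standard Gaussian and independent of each other and of $\X$. Then $R(\X^\delta)\to R(\X)$ as $\delta\downarrow0$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Fix finite variables $Y_i=q_i(X_i)$.

(a) There are functions of $[X_i]_m$ that equal $Y_i$ with probability tending to one. By Lemma~\ref{lem:basic}(d), $R(\mathbf Y)$ is at most the limit of the nondecreasing sequence $R([\X]_m)$.

(b) Let $m\to\infty$ in $R([\X]_m)\geq F([U]_m;[\X]_m)$.

(c) Repeated use of (DI), followed by Lemma~\ref{lem:basic}(a), gives:
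\begin{equation*}
R(\mathbf Y)\leq\sum_tI\bigl([K_t]_m;Y_{i_t}\big|[K^{t-1}]_m\bigr)+H\bigl(Y_1\big|[K^T]_m\bigr).
\end{equation*}
The last term tends to zero. Each summand is a difference of conditional entropies of $Y_{i_t}$, and so tends to $I(K_t;Y_{i_t}|K^{t-1})\leq I(K_t;X_{i_t}|K^{t-1})$.

(d) By \eqref{eq:extension}, part (a), and Lemma~\ref{lem:basic}(c):
\begin{equation*}
R(\X^\delta)\leq R((X_1,N_1),\dotsc,(X_n,N_n))\leq R(\X).
\end{equation*}
For fixed $m$, $[\X^\delta]_m\to[\X]_m$ almost surely. Thus, $\liminf_\delta R(\X^\delta)\geq R([\X]_m)$ by continuity, and we let $m\to\infty$.
\end{IEEEproof}

\section{Common Information for Gaussian Sources}\label{sec:gaussian}

Let $X_1,\dotsc,X_n$ be zero-mean jointly Gaussian vectors, where $X_i$ has dimension $d_i\geq1$ and a nonsingular covariance. We call the source \emph{nonsingular} if the joint covariance is also nonsingular.

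We regard zero-mean scalar variables as vectors, with $\ip{u}{v}=\mathbb E[uv]$ and $|u|^2=\operatorname{Var}(u)$. Let $V_i$ be the span of the coordinates of $X_i$, and let $V=V_1+\dotsb+V_n$. On $V$, let $P_i$ be the orthogonal projection onto $V_i$ and let $Q_i=\mathrm{Id}-P_i$. Thus, $|Q_iw|^2=\operatorname{Var}(w|X_i)$. Define:
\begin{equation}\label{eq:g}
g(w)\triangleq\frac12\log\frac{1+|w|^2}{\prod_{i=1}^n(1+|Q_iw|^2)},\quad w\in V.
\end{equation}

\begin{theorem}[Uniqueness for Gaussian triples]\label{thm:triple}
Let $(X_1,X_2,X_3)$ be a nonsingular Gaussian source with $d_1=1$ and arbitrary $d_2,d_3$. Then every common-information measure satisfies:
\begin{equation}
R(X_1,X_2,X_3)=\max_{w\in V}g(w).
\end{equation}
Moreover, the following are equivalent:
\begin{enumerate}
\item[(i)] $R(X_1,X_2,X_3)=0$;
\item[(ii)] $P_1+P_2+P_3\preceq2\,\mathrm{Id}$;
\item[(iii)] the source can be realized with independent random vectors $Z_1,Z_2,Z_3$ such that each $X_i$ is a function of $(Z_j,Z_k)$.
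\end{enumerate}
\end{theorem}

\begin{theorem}[Closed form for three scalars]\label{thm:closed}
Let $(X_1,X_2,X_3)$ be a nonsingular scalar Gaussian source. Replace some of the $X_i$ by $-X_i$ so that $\sigma$ in \eqref{eq:sigma} is as large as possible. Then every common-information measure is given by \eqref{eq:main}.
\end{theorem}

\begin{theorem}[Exchangeable Gaussian vectors]\label{thm:exchangeable}
Let $n\geq3$, and let $\X$ be a nonsingular Gaussian source with $\operatorname{Cov}(X_i)=A$ for all $i$ and $\operatorname{Cov}(X_i,X_j)=B$ for all $i\neq j$. Let $\rho_1,\dotsc,\rho_d$ be the eigenvalues of $A^{-1}B$. Then every common-information measure satisfies:
\begin{equation}
R(\X)=\sum_{\ell=1}^d\varphi_n(\rho_\ell).
\end{equation}
\end{theorem}

\begin{IEEEproof}[Proof of Theorems~\ref{thm:triple}--\ref{thm:exchangeable}]
The proofs are given in Appendices~\ref{app:triple}--\ref{app:exchangeable}.
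\end{IEEEproof}

The auxiliary variables in $R_-$ and $R_+$ may be non-Gaussian, and those in $R_+$ may involve arbitrarily many copies of the source. For the sources above, the proofs show that neither freedom helps.

\begin{example}
For three equicorrelated scalars with $1/2<\rho<1$:
\begin{equation}
R(\X)=\frac12\log\frac{2}{(1-\rho)(1+2\rho)^2}.
\end{equation}
At $\rho=0.9$ this is about $0.676$ bits. The HCI is $-\frac12\log(1-\rho^4)\approx0.770$ bits \cite{ostergaard}, and \eqref{eq:pairwise} is about $1.198$ bits. More generally, let $X_i=S+N_i$, where $S$ is a Gaussian signal and the $N_i$ are independent Gaussian noises of equal variance. By Theorem~\ref{thm:exchangeable}, the $n$ observations have positive common information exactly when the signal-to-noise ratio exceeds $n-2$. At or below this level, the proof generates the same distribution without any variable that reaches all $n$ observers.
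\hfill$\triangle$
\end{example}

The next theorem shows that neither the number of variables nor the dimension condition in Theorem~\ref{thm:triple} can be relaxed.

\begin{theorem}[Classification by dimension]\label{thm:classification}
Fix $n\geq2$ and $d_1,\dotsc,d_n\geq1$. All common-information measures agree on all Gaussian sources with these dimensions, singular or not, if and only if:
\begin{equation}\label{eq:dims}
n=2,\quad\text{or}\quad n=3\ \text{ and }\ \min_id_i=1.
\end{equation}
In every other case there is a nonsingular Gaussian source with these dimensions such that $R_-(\X)=0<R_+(\X)$.
\end{theorem}
\begin{IEEEproof}
The proof is given in Appendix~\ref{app:classification}.
\end{IEEEproof}

By quantization, it follows that for each $n\geq3$ the axioms also leave the value undetermined for some finite sources.

\section{The HCI for Discrete Sources}\label{sec:hci}

We recall the definition from \cite{ostergaard}, writing $\HCI$ for the HCI. Choose a reference $T_1=X_i$ and an ordering of the other variables. At stage $\ell=1,\dotsc,n-2$, let $Y$ be the $\ell$th variable in the ordering. The next representation $T_{\ell+1}$ maximizes $I(S;Y)$ subject to:
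\begin{equation}
S-T_\ell-\X,\qquad I(S;T_\ell)\leq I(T_\ell;Y),
\end{equation}
and to target minimality, which requires $S$ to be its own minimal sufficient statistic for $Y$. The value of a chain is $\min_jI(T_{n-1};X_j)$. To obtain $\HCI$, one takes the supremum over chains and orderings, and then the minimum over references.

\begin{theorem}[The HCI is not monotone]\label{thm:hci}
Let $A,B,C$ be independent fair bits in $\{0,1\}$. Let $X_1=(A,B)$, $X_2=(A,C)$, $X_3=(B,C)$, and let $X_4$ be the product $ABC$. Then $\HCI(X_1,X_2,X_3)=0$, whereas:
\begin{align}
\HCI(X_1,X_2,X_3,X_4)&>0,\label{eq:hci1}\\
\HCI(AB,AC,BC)&>0.\label{eq:hci2}
\end{align}
Thus, the HCI can increase when a variable is added, and it violates (DP).
\end{theorem}

\begin{IEEEproof}
The value zero is computed in \cite[Example~4]{ostergaard}. For \eqref{eq:hci1} and \eqref{eq:hci2}, it suffices to find one chain of positive value for each reference.

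Consider a stage with finite $T$ and $Y$ such that $I(T;Y)>0$. Without target minimality, the maximum is attained by a finite $S$, by the usual cardinality bound and compactness. It is positive, because a sufficiently heavily erased copy of $T$ is feasible. Replacing $S$ by its minimal sufficient statistic for $Y$ preserves $I(S;Y)$ and does not increase $I(S;T)$. The stage therefore has a finite target-minimal optimizer with $I(S;Y)>0$.

Let $E$ be a binary function of the reference that is independent of none of the source variables. Call a finite $T$ \emph{good} if $T-E-\X$ and $I(T;E)>0$. For good $T$ and real functions $a,b$, the conditional mean of $a(T)$ given $\X$ is affine in $E$, so that:
\begin{equation*}
\operatorname{Cov}(a(T),b(X_j))=\frac{\operatorname{Cov}(a(T),E)\operatorname{Cov}(b(X_j),E)}{\operatorname{Var}(E)}.
\end{equation*}
We can choose $a,b$ to make this nonzero. Hence $I(T;X_j)>0$ for all $j$. The optimizer $S$ at the next stage is again good, since $S-E-\X$ and $I(S;E)\geq I(S;Y)>0$. A chain that reaches a good representation can thus be completed with positive value.

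In \eqref{eq:hci2}, and for the reference $X_4$ in \eqref{eq:hci1}, take $E$ to be the reference itself. Then $T_1$ is good.

For the reference $X_1$ in \eqref{eq:hci1}, take $E=AB$ and process $X_4$ first. Let $S$ be a finite optimizer, and generate $S'$ from $E$ by the kernel $P_{S|E}$. Since $S-X_1-E-X_4$, the pairs $(S',X_4)$ and $(S,X_4)$ have the same law. Also, $I(S';X_1)=I(S;E)\leq I(S;X_1)$. Hence $S'$ is a good optimizer. The references $X_2$ and $X_3$ are symmetric.
\end{IEEEproof}

In particular, the dominance hypothesis in the monotonicity result \cite[Lemma~9]{ostergaard} cannot simply be omitted.

\appendix

\subsection{Proof of Theorem~\ref{thm:extreme}}\label{app:extreme}
By \eqref{eq:extension}, it suffices to treat finite sources.

\emph{1) Every measure is at most $R_+$.}
Given a schedule, apply (DI) conditionally on $K^{t-1}$ and average:
\begin{equation}
R(\X|K^{t-1})\leq R(\X|K^t)+I(K_t;X_{i_t}|K^{t-1}).
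\end{equation}
A deterministic source has value zero by (NO) and relabeling, so $R(\X|K^T)=0$. Summing over $t$ gives $R\leq\Gamma$, and (EX) gives $R\leq R_+$.

\emph{2) Every measure is at least $R_-$.}
Let $W$ be finite and jointly distributed with $\X$. By the Slepian--Wolf theorem \cite{elgamal}, $W^N$ can be decoded, with vanishing error probability, from $X_i^N$ and an index of $NH(W|X_i)+o(N)$ bits. Let $M_i$ consist of this index and a second entry, which equals $W^N$ if decoding fails and is blank otherwise. Then $(X_i^N,M_i)$ determines $W^N$ exactly, and $H(M_i)\leq NH(W|X_i)+o(N)$. By (NO), (DP), (NL), and (EX):
\begin{equation}
NH(W)\leq NR(\X)+\sum_iH(M_i).
\end{equation}
Letting $N\to\infty$, we obtain for all $\X$ and $W$:
\begin{equation}\label{eq:Wbound}
R(\X)\geq\sum_iI(W;X_i)-(n-1)H(W).
\end{equation}

Now fix a finite $U$ and $\delta>0$. For large $N$, the covering lemma \cite{elgamal} gives a codebook of rate at most $I(U;\X)+\delta$ and a codeword $W$, chosen as a function of $\X^N$, that is jointly typical with $\X^N$ with probability tending to one. With a sufficiently small typicality parameter, counting conditionally typical sequences gives $H(X_i^N|W)\leq N(H(X_i|U)+\delta)$ for all $i$. Applying \eqref{eq:Wbound} to $\X^N$ and this $W$ yields $R(\X)\geq F(U;\X)-(2n-1)\delta$.

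\emph{3) $R_-$ is a measure.}
If all $X_i$ equal $W$, then $F(U;\X)=I(U;W)$, which gives (NO).

For (DP), let $Y_i=f_i(X_i)$ and couple a given $U$ so that $U-\mathbf Y-\X$. Then $I(U;\X)=I(U;\mathbf Y)$ and $I(U;X_i)\geq I(U;Y_i)$.

For (NL), adjoining $M$ to $X_i$ increases $I(U;X_i)$ by at most $H(M)$ and does not decrease $I(U;\X)$.

For (DI), couple $U$ so that $U-\X-K$. Then:
\begin{align*}
I(U;X_i)&\leq I(K;X_i)+I(U;X_i|K),\\
I(U;\X|X_j)&=I(U;\X,K|X_j)\geq I(U;\X|X_j,K).
\end{align*}
Substitution into \eqref{eq:F3} gives $F(U;\X)\leq I(K;X_i)+R_-(\X|K)$.

Finally, if $\X$ and $\mathbf Y$ are independent, then:
\begin{align*}
I(U;\X,\mathbf Y)&=I(U;\X)+I(U,\X;\mathbf Y),\\
I(U;X_i,Y_i)&\leq I(U;X_i)+I(U,\X;Y_i).
\end{align*}
Hence $R_-$ is subadditive. Independent auxiliaries give the reverse inequality. This proves additivity and (EX).

\emph{4) $R_+$ is a measure.}
We first verify four of the axioms for $\Gamma$. Every schedule for $(W,\dotsc,W)$ costs $I(K^T;W)=H(W)$, which is (NO). A schedule for $\X$ is also a schedule for $(f_i(X_i))_i$, with no larger cost, which is (DP).

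For (NL), take a schedule for $\X$, coupled so that $M-\X-K^T$. Append $M$ and charge it to some $j\neq i$. This step is free, because $K^T$ determines $X_j$. Replacing $X_i$ by $(X_i,M)$ increases the cost of the earlier steps by at most:
\begin{equation}
\sum_tI(K_t;M|X_i,K^{t-1})=I(K^T;M|X_i)\leq H(M).
\end{equation}

For (DI), choose a nearly optimal schedule for each law $p_k=P_{\X|K=k}$. After inserting constant messages, all these schedules have the same index sequence. Disclose $K$, charged to $i$, and then run the schedule selected by $K$. This gives $\Gamma(\X)\leq I(K;X_i)+\Gamma(\X|K)$.

Axioms (NO), (DP), and (NL) pass directly to $R_+$, and (EX) follows from its definition. For (DI), take $N$ independent copies of $(\X,K)$, and let $N_k$ count those with $K=k$. By (DI) for $\Gamma$ and subadditivity:
\begin{equation}
\Gamma(\X^N)\leq NI(K;X_i)+\sum_k\mathbb E\,\Gamma\bigl(p_k^{\otimes N_k}\bigr).
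\end{equation}
Divide by $N$. By the law of large numbers and bounded convergence, the normalized sum tends to $R_+(\X|K)$.
\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:triple}}\label{app:triple}
Let $w\in V$ and $U=w+N$, where $N$ is an independent standard Gaussian. By \eqref{eq:F2}, $F(U;\X)=g(w)$. Lemma~\ref{lem:euclid}(b) therefore gives:
\begin{equation}\label{eq:lower}
R(\X)\geq g(w),\quad w\in V.
\end{equation}
We need an upper bound and a condition under which the two bounds meet. Both hold for every $n$.

\begin{lemma}[Determinant bound]\label{lem:det}
Let $u_1,\dotsc,u_m$ be linearly independent zero-mean scalars, jointly Gaussian with $\X$. Suppose that each $u_t$ is independent of some $X_{i_t}$, and that their span contains some $V_j$. Then:
\begin{equation}\label{eq:det}
R(\X)\leq\frac12\log\frac{\prod_t|u_t|^2}{\det[\ip{u_s}{u_t}]_{s,t}}.
\end{equation}
\end{lemma}

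\begin{IEEEproof}
Let $L_t=\operatorname{span}(u_t,\dotsc,u_m)$ and $L_{m+1}=\{0\}$. First disclose a basis $K_0$ of the orthogonal complement of $L_1$ in $V+L_1$, and charge it to $j$. This is free, since $V_j\subseteq L_1$.

For $t=1,\dotsc,m$, disclose a unit vector $K_t\in L_t$ orthogonal to $L_{t+1}$, and charge it to $i_t$. The messages are independent and determine $\X$. The vector $u_t$ is orthogonal to $V_{i_t}$ and to all earlier messages. Hence:
\begin{equation}
\operatorname{Var}(K_t|X_{i_t},K_0,\dotsc,K_{t-1})\geq\frac{\ip{K_t}{u_t}^2}{|u_t|^2}.
\end{equation}
Step $t$ thus costs at most $\frac12\log(|u_t|^2/\ip{K_t}{u_t}^2)$. Now $|\ip{K_t}{u_t}|$ is the distance from $u_t$ to $L_{t+1}$, and the product of the squared distances is the Gram determinant. Apply Lemma~\ref{lem:euclid}(c).
\end{IEEEproof}

For $w\in V$, define $J\triangleq\{i:Q_iw\neq0\}$ and:
\begin{equation}\label{eq:ualpha}
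u_i\triangleq\frac{Q_iw}{|Q_iw|^2}\ \ (i\in J),\qquad
\alpha_i\triangleq\frac{|Q_iw|^2}{1+|Q_iw|^2}.
\end{equation}
Also let $\alpha\triangleq\sum_i\alpha_i$ and $L\triangleq\operatorname{span}\{u_i:i\in J\}$. For $i\in J$, the variable $u_i$ is independent of $X_i$, and:
\begin{equation}\label{eq:ufacts}
\ip{w}{u_i}=1,\qquad|u_i|^2=\alpha_i^{-1}-1.
\end{equation}

\begin{lemma}[Matching condition]\label{lem:match}
Suppose that $L$ contains $w$ and some $V_j$, and that $\ip{u_s}{u_t}=-1$ for all distinct $s,t\in J$. Then the $u_i$ are linearly independent, and both $R(\X)$ and the right-hand side of \eqref{eq:det} equal $g(w)$.
\end{lemma}

\begin{IEEEproof}
The Gram matrix of the $u_i$ is $\operatorname{diag}(\alpha_i^{-1})-\mathbf 1\mathbf 1^{\mathsf T}$. The vector $z=\sum_{i\in J}\alpha_iu_i$ therefore has inner product $1-\alpha$ with every $u_i$. The same is true of $(1-\alpha)w$. Both vectors lie in $L$, so they are equal. Taking the inner product with $w$ gives $\alpha=(1-\alpha)|w|^2$, that is, $1-\alpha=1/(1+|w|^2)$.

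The Gram determinant is $(1-\alpha)/\prod_{i\in J}\alpha_i>0$, and hence:
\begin{equation}
\frac{\prod_{i\in J}|u_i|^2}{\det[\ip{u_s}{u_t}]_{s,t}}
=\frac{\prod_i(1-\alpha_i)}{1-\alpha}=2^{2g(w)}.
\end{equation}
Lemma~\ref{lem:det} and \eqref{eq:lower} complete the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:triple}]
By nonsingularity, $V_i\cap V_j=\{0\}$ for $i\neq j$. Hence there is $\kappa>0$ with $Q_i+Q_j\succeq2\kappa\,\mathrm{Id}$ for all $i\neq j$. For each $w$, at least two indices then satisfy $|Q_iw|^2\geq\kappa|w|^2$. Thus, $g(w)\to-\infty$ as $|w|\to\infty$, and $g$ attains its maximum, which is at least $g(0)=0$.

\emph{Case 1: the maximum is positive.}
Let $w$ be a maximizer, and put $z_i=Q_iw/(1+|Q_iw|^2)$. Thus, $z_i=\alpha_iu_i$ for $i\in J$, and $z_i=0$ otherwise. Setting the gradient of $g$ to zero gives:
\begin{equation}\label{eq:stationary}
\frac{w}{1+|w|^2}=z_1+z_2+z_3.
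\end{equation}
In particular, $w\in L$. We have $\ip{w}{z_i}=\alpha_i$ and $|z_i|^2=\alpha_i(1-\alpha_i)$. The inner product of \eqref{eq:stationary} with $w$ shows that $1/(1+|w|^2)=1-\alpha$. Its inner product with $z_j$ then gives:
\begin{equation}
\sum_{i\neq j}\ip{z_i}{z_j}=(1-\alpha)\alpha_j-\alpha_j(1-\alpha_j)=-\sum_{i\neq j}\alpha_i\alpha_j.
\end{equation}
In terms of $c_{ij}\triangleq\ip{z_i}{z_j}+\alpha_i\alpha_j$, these equations read:
\begin{equation}\label{eq:three}
c_{12}+c_{13}=c_{12}+c_{23}=c_{13}+c_{23}=0.
\end{equation}
Their only solution is $c_{12}=c_{13}=c_{23}=0$. This is the step that requires $n=3$. It follows that $\ip{u_i}{u_j}=-1$ for distinct $i,j\in J$.

If $P_iw=0$ for some $i$, then $|Q_iw|=|w|$ and $g(w)\leq0$. Therefore:
\begin{equation}\label{eq:Pw}
0\neq P_iw=w-Q_iw\in L,\quad i=1,2,3.
\end{equation}
Since $d_1=1$, this shows that $V_1\subseteq L$. Lemma~\ref{lem:match} now gives $R(\X)=g(w)$.

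\emph{Case 2: the maximum is zero.}
Expanding $g(tw)\leq0$ as $t\to0$ gives $\sum_i|Q_iw|^2\geq|w|^2$ for all $w$, which is (ii). We show that (ii) implies (iii), and that (iii) implies (i).

Let $x$ be a unit vector spanning $V_1$. Condition (ii) states that:
\begin{equation}\label{eq:cond}
|Q_2w|^2+|Q_3w|^2\geq\ip{w}{x}^2,\quad w\in V.
\end{equation}
Put $v=(Q_2+Q_3)^{-1}x$, $y_2=Q_2v$, and $y_3=Q_3v$. Then $x=y_2+y_3$, and $s\triangleq|y_2|^2+|y_3|^2=\ip{v}{x}$. By \eqref{eq:cond}, $s\geq s^2$, so $s\leq1$. Hence $c\triangleq\ip{y_2}{y_3}=(1-s)/2\geq0$. With an independent standard Gaussian $N$, define:
\begin{equation}
Z_2=y_2+\sqrt c\,N,\qquad Z_3=y_3-\sqrt c\,N.
\end{equation}
These variables are orthogonal and sum to $x$. Let $Z_1$ be a basis of their orthogonal complement in $V+\mathbb RN$. Then $Z_1,Z_2,Z_3$ are independent and span this space, and $V_i$ is orthogonal to $Z_i$ for each $i$. Thus, $X_i$ is a linear function of $(Z_j,Z_k)$, which is (iii).

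Given (iii), disclose $Z_1,Z_2,Z_3$ in turn and charge $Z_i$ to $i$. Every step is free, because $Z_i$ is independent of $(X_i,Z_j,Z_k)$. By Lemma~\ref{lem:euclid}(c), $R(\X)=0$. This proves the formula in Case~2.

Finally, (i) forces Case~2 by \eqref{eq:lower}, and therefore implies (ii).
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:closed}}\label{app:closed}
Let $e_i$ be the residual $X_i-\mathbb E[X_i|X_j,X_k]$, scaled to unit variance. It is a positive multiple of $(\Sigma^{-1}\X)_i$, where $\Sigma$ is the source covariance. Hence $\ip{e_i}{e_j}=-\pi_{ij}$, and the basis $e_1,e_2,e_3$ of $V$ has Gram determinant $\Delta>0$. The range of $Q_i$ is $\operatorname{span}(e_j,e_k)$. Put $b_i=e_j+e_k$. Then:
\begin{equation}\label{eq:b}
|b_i|^2=2(1-\pi_{jk}),\qquad\ip{b_i}{b_j}=1-\sigma,
\end{equation}
and the Gram determinant of the $b_i$ is $4\Delta$.

Suppose first that $\sigma>1$. Choose $w\in V$ with $\ip{w}{e_i}=\frac12\sqrt{\sigma-1}$ for all $i$. The range of $Q_i$ has the orthogonal basis $b_i$, $e_j-e_k$, and $w$ is orthogonal to the second vector. Therefore:
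\begin{equation}
Q_iw=\frac{\sqrt{\sigma-1}}{|b_i|^2}\,b_i,\qquad u_i=\frac{b_i}{\sqrt{\sigma-1}}.
\end{equation}
By \eqref{eq:b}, $\ip{u_i}{u_j}=-1$. Also, $L=V$. Lemma~\ref{lem:match} gives:
\begin{equation}
R(\X)=\frac12\log\frac{2(1-\pi_{12})(1-\pi_{13})(1-\pi_{23})}{\Delta}.
\end{equation}
The numerator expands to $\Delta+(\sigma-1)^2$, which proves \eqref{eq:main} in this case.

It remains to show that $R(\X)>0$ implies $\sigma>1$. Let $w$ be the maximizer in Case~1 above. By \eqref{eq:Pw}, $L=V$, so $J=\{1,2,3\}$. We have $\ip{P_iw}{u_i}=0$, and for both $j\neq i$:
\begin{equation}
\ip{P_iw}{u_j}=\ip{w-|Q_iw|^2u_i}{u_j}=1+|Q_iw|^2.
\end{equation}
Thus, $f_k\triangleq(u_i+u_j-u_k)/2$ is orthogonal to $X_i$ and $X_j$. Its squared length is $\tau^2\triangleq(2+\sum_\ell|u_\ell|^2)/4$, independently of $k$. Hence $f_k=\pm\tau e_k$. Change the signs of the variables so that $f_k=\tau e_k$ for all $k$, and let $\sigma'$ be the resulting sum of partial correlations. Then $u_i=f_j+f_k=\tau b_i$, and \eqref{eq:b} gives $-1=\tau^2(1-\sigma')$. We conclude that $\sigma\geq\sigma'>1$.
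\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:exchangeable}}\label{app:exchangeable}
We begin with unit-variance scalars of common correlation $\rho\in(-1/(n-1),1)$. Put $\lambda=1+(n-1)\rho$ and $S=\sum_iX_i$. Then $|S|^2=n\lambda$ and $Q_iS=S-\lambda X_i$. For $i\neq j$:
\begin{align}
|Q_iS|^2&=\lambda(n-\lambda),\\
\ip{Q_iS}{Q_jS}&=-\frac{\lambda(n-\lambda)(\lambda-n+1)}{n-1}.
\end{align}

If $\rho>(n-2)/(n-1)$, then $n-1<\lambda<n$. Take $w=tS$, where:
\begin{equation}
t^2=\frac{\lambda-n+1}{(n-1)\lambda(n-\lambda)}.
\end{equation}
This choice gives $\ip{u_i}{u_j}=-1$. Since $\sum_iQ_iS=(n-\lambda)S$, the space $L$ contains $S$, and hence every $X_i$. Moreover:
\begin{equation*}
1+|Q_iw|^2=\frac{\lambda}{n-1},\qquad1+|w|^2=\frac{\lambda}{(n-1)(n-\lambda)}.
\end{equation*}
Lemma~\ref{lem:match} and $n-\lambda=(n-1)(1-\rho)$ give $R(\X)=\varphi_n(\rho)$.

If $0\leq\rho\leq(n-2)/(n-1)$, realize the source as:
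\begin{equation}
X_i=a\sum_{j\neq i}Z_j+bN_i,\qquad a^2=\frac{\rho}{n-2}.
\end{equation}
If $\rho<0$, realize it as:
\begin{equation}
X_i=a\sum_{j>i}Z_{ij}-a\sum_{j<i}Z_{ji}+bN_i,\qquad a^2=-\rho.
\end{equation}
In both cases $b^2=1-(n-1)a^2\geq0$, and the $Z$'s and $N$'s are independent standard Gaussians. Each of them is independent of some $X_i$, as $n\geq3$. Applying Lemma~\ref{lem:det} to this orthonormal family gives $R(\X)=0$.

In the vector case, $B$ is symmetric. A common invertible linear map takes $A$ to the identity and $B$ to $\operatorname{diag}(\rho_1,\dotsc,\rho_d)$, and does not change $R$. The source then consists of $d$ independent scalar sources of the kind just treated. For the lower bound, apply Lemma~\ref{lem:euclid}(b) to a vector of independent auxiliaries, one for each scalar source. The values of $F$ add. For the upper bound, apply Lemma~\ref{lem:det} to the union of the families used above. The Gram matrix is block diagonal, so these bounds add as well.
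\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:classification}}\label{app:classification}
We need a criterion for $R_-=0$ and a lower bound on $R_+$ that can exceed $R_-$.

\begin{lemma}\label{lem:BL}
Let $\X$ be a Gaussian source in which each $X_i$ has identity covariance. If all eigenvalues of the joint covariance are at most $n-1$, then $R_-(\X)=0$.
\end{lemma}

\begin{IEEEproof}
We use the entropy form of the geometric Brascamp--Lieb inequality \cite{carlen,lehec}. It states that if orthogonal projections $\Pi_\ell$ of a Euclidean space and numbers $c_\ell>0$ satisfy $\sum_\ell c_\ell\Pi_\ell=\mathrm{Id}$, then every probability measure $\mu$ satisfies:
\begin{equation}\label{eq:BL}
\sum_\ell c_\ell D(\Pi_\ell\mu\|\Pi_\ell\gamma)\leq D(\mu\|\gamma).
\end{equation}
Here $\gamma$ is the standard Gaussian measure, $D$ is relative entropy, and $\Pi_\ell\mu$ is the image of $\mu$. The condition $\sum_\ell c_\ell\Pi_\ell\preceq\mathrm{Id}$ also suffices, since the spectral decomposition of the difference only adds nonnegative terms on the left.

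The joint covariance and $\sum_iP_i$ have the same nonzero eigenvalues. Thus, \eqref{eq:BL} applies to the $P_i$ with $c_i=1/(n-1)$. For finite $U$, let $\mu$ be the conditional law of an orthonormal basis of $V$ given $U$, and average. This gives $F(U;\X)\leq0$. If $\mathbf Y$ is a componentwise quantization of $\X$ and $U-\mathbf Y-\X$, then $F(U;\mathbf Y)\leq F(U;\X)\leq0$.
\end{IEEEproof}

\begin{lemma}[Three-auxiliary bound]\label{lem:threeaux}
Let $n=3$, and let $\mathbf U=(U_1,U_2,U_3)$ satisfy $I(\mathbf U;\X)<\infty$, where all variables are finite or Euclidean. Then:
\begin{align}
2R_+(\X)\geq{}&\sum_{k=1}^3\bigl[I(U_k;X_i)+I(U_k;X_j)-I(U_k;\X)\bigr]\notag\\
&-I(\mathbf U;\X).\label{eq:threeaux}
\end{align}
\end{lemma}

\begin{IEEEproof}
By quantization and Lemma~\ref{lem:euclid}(a), we may assume that all variables are finite. Take a schedule, coupled so that $\mathbf U-\X-K^T$. For any subtuple $Z$ of $(\mathbf U,\X)$, define:
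\begin{equation}
\psi_i(Z)\triangleq\sum_{t:\,i_t=i}I(K_t;Z|K^{t-1}).
\end{equation}
The cost of the schedule is $\sum_i\psi_i(X_i)$. Each $\psi_i$ is nondecreasing when variables are adjoined to $Z$, and:
\begin{equation}\label{eq:psisum}
\psi_1(Z)+\psi_2(Z)+\psi_3(Z)=I(K^T;Z)=I(\X;Z).
\end{equation}
The increase of one $\psi_i$ is at most the increase of this sum. Hence:
\begin{equation}
\psi_i(U_k)\leq\psi_i(X_i,U_k)\leq\psi_i(X_i)+I(U_k;\X|X_i).
\end{equation}
Using this for both $i$ and $j$, and \eqref{eq:psisum} for $Z=U_k$, we get:
\begin{align*}
\psi_k(\mathbf U)&\geq\psi_k(U_k)=I(U_k;\X)-\psi_i(U_k)-\psi_j(U_k)\\
&\geq I(U_k;X_i)+I(U_k;X_j)-I(U_k;\X)\\
&\quad-\psi_i(X_i)-\psi_j(X_j).
\end{align*}
Sum over $k$ and use \eqref{eq:psisum} for $Z=\mathbf U$. This proves \eqref{eq:threeaux} with $\Gamma$ in place of $R_+$. Now apply it to $N$ independent copies of $(\mathbf U,\X)$, divide by $N$, and let $N\to\infty$.
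\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:classification}]
We may normalize each $X_i$ to have identity covariance. For $n=2$, uniqueness follows from Lemma~\ref{lem:basic}(a). For $n=3$ with a scalar variable, note that the axioms are invariant under permuting the indices, so we may assume $d_1=1$. The source $\X^\delta$ of Lemma~\ref{lem:euclid}(d) is nonsingular, and all measures agree on it by Theorem~\ref{thm:triple}. They therefore agree on $\X$.

Now suppose that \eqref{eq:dims} fails. It suffices to find a possibly singular source, of dimensions at most $d_1,\dotsc,d_n$, that satisfies the hypothesis of Lemma~\ref{lem:BL} and has $R_+>0$. Indeed, both properties survive the passage to $\X^\delta$ for small $\delta$, by Lemma~\ref{lem:euclid}(d). They also survive adjoining independent standard Gaussian coordinates to the $X_i$.

\emph{Case $n\geq4$.}
Let $A,B$ be standard Gaussian scalars with correlation $\rho>0$, and take $\X=(A,A,B,\dotsc,B)$. As $\rho\to0$, the largest eigenvalue of the covariance tends to $n-2$. It is therefore below $n-1$ for small $\rho$. By Lemma~\ref{lem:basic}(a) and (e), $R_+(\X)=I(A;B)>0$.

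\emph{Case $n=3$ and all $d_i\geq2$.}
Identify $\mathbb C$ with $\mathbb R^2$. Let $Z_1,Z_2,N_1,N_2$ be independent circular complex Gaussians of unit variance, and let $\omega$ be a primitive cube root of unity. Define:
\begin{equation}
X_k=\frac{\sqrt2\,Z_1+\omega^kZ_2}{\sqrt3},\quad k=1,2,3.
\end{equation}
The two columns of the coefficient matrix are orthogonal and have squared lengths $2$ and $1$. After normalizing the real coordinates, the joint covariance thus has eigenvalues $2,1,0$, each twice. Lemma~\ref{lem:BL} applies.

For $\varepsilon>0$, let $U'=2\sqrt\varepsilon Z_1+N_1$, $U''=\sqrt\varepsilon Z_2+N_2$, and:
\begin{equation}
U_k=\frac{2\sqrt2\,U'-\omega^kU''}{3}.
\end{equation}
Then $U_k$ is $\sqrt\varepsilon\,s_k$ plus independent noise of unit variance, where $s_k=(4\sqrt2Z_1-\omega^kZ_2)/3$. For $i\neq k$:
\begin{equation}
\mathbb E|s_k|^2=\frac{11}{3},\qquad
\bigl|\mathbb E[s_k\overline{X_i}]\bigr|^2=\frac{|8-\omega^{k-i}|^2}{27}=\frac{73}{27}.
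\end{equation}
Since $\X$ and $(Z_1,Z_2)$ determine each other, we have:
\begin{align*}
I(U_k;\X)&=\log(1+11\varepsilon/3),\\
I(U_k;X_i)&=-\log\!\left(1-\frac{73\varepsilon/27}{1+11\varepsilon/3}\right),\\
I(\mathbf U;\X)&\leq I(U',U'';\X)=\log(1+4\varepsilon)+\log(1+\varepsilon).
\end{align*}
Lemma~\ref{lem:threeaux} yields:
\begin{align*}
2R_+(\X)&\geq\left[3\left(\frac{146}{27}-\frac{11}{3}\right)-5\right]\varepsilon\log e-O(\varepsilon^2)\\
&=\frac29\,\varepsilon\log e-O(\varepsilon^2).
\end{align*}
This is positive for small $\varepsilon$.
\end{IEEEproof}

\section*{Conclusions}
The five axioms of Definition~\ref{def:measure} characterize mutual information for two variables. They also fix the common information of Gaussian triples with a scalar member and of nonsingular exchangeable Gaussian sources. Any proposed measure that assigns these sources another value, through the extension \eqref{eq:extension}, must violate one of the axioms.

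For other sources, further axioms may narrow the interval $[R_-,R_+]$. Our example for $n\geq4$ uses the fact that $R_-$ can decrease when a variable is repeated. We do not know whether forbidding this restores uniqueness for all scalar Gaussian sources. We also do not know whether $R_+$ is additive over different independent sources, or whether $R_-=R_+$ for the binary common-source model of \cite{ostergaard}.

\end{document}
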